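# Solving Least Squares Stackelberg Prediction Games with Provider-Specific Costs via Weighted Spherically Constrained Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Stackelberg prediction game with least squares loss (SPG-LS), a learner fits a linear model to data that its providers can alter at a quadratic cost. Wang et al. (2022) rewrote this game as a spherically constrained least squares (SCLS) problem and obtained an $\epsilon$ optimal solution in $\tilde O(N/\sqrt\epsilon)$ operations, where $N$ measures the number of nonzeros in the data. Their theorem requires that all providers have the same cost and that an optimal model exists. In this paper, we remove both requirements. We reformulate the game with arbitrary provider-specific costs as a weighted SCLS problem and solve it globally in
$$\tilde O\big(N/\sqrt\epsilon+N\sigma\sqrt\Theta/\epsilon\big)$$
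operations. Here $\Theta\in[0,1)$ is the relative spread of the costs, and $\sigma$ is the smallest singular value of the scaled data matrix. In particular, the rate $\tilde O(N/\sqrt\epsilon)$ holds for arbitrary costs whenever features outnumber samples. We also show that the second term is unavoidable for randomized methods based on matrix-vector products, even with only two distinct costs.

## 1. Introduction

People who are scored by a learned model often control the data that it sees. A loan applicant can rearrange her accounts, and a seller can rewrite the description of a house. The effort needed for such changes varies from person to person, and a learner who anticipates manipulation should take this variation into account.

The Stackelberg prediction game (Brückner & Scheffer, 2011) describes the interaction as a bi-level problem. The learner announces a model, and each provider then reports the features that best balance its own goal against a manipulation cost. Bishop et al. (2020) showed that the least squares case, the SPG-LS, can be solved globally by a sequence of semidefinite programs. Wang et al. (2021) reduced this to one second order cone program. Wang et al. (2022) then found the SCLS reformulation, which gives running time $\tilde O(N/\sqrt\epsilon)$ through algorithms for the trust region subproblem (Hazan & Koren, 2016; Ho-Nguyen & Kılınç-Karzan, 2017). More recently, Li & Liu (2024) analyzed the estimation error of the SCLS, and Wei et al. (2026) proposed an ADMM solver for it.

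All these results assume a single cost parameter, so that the learner's loss is a ratio with one denominator. With provider-specific costs, the loss is a sum of ratios with up to $m$ different denominators, where $m$ is the number of samples. The known reformulations then do not apply.

In this paper, we extend the theorem of Wang et al. (2022) to this setting. Our contributions are the following.

- We give an exact weighted SCLS reformulation for arbitrary costs, without assuming that the optimum is attained. It implies that the game remains solvable in polynomial time.
- We give an algorithm that uses $\tilde O(1/\sqrt\epsilon+\sigma\sqrt\Theta/\epsilon)$ matrix-vector products and never factorizes the data matrix. It recovers the known rate for equal costs. It keeps that rate for all costs when the data matrix has a nontrivial kernel.
- We prove a lower bound that matches in $\epsilon$, $\sigma$ and $\Theta$, up to logarithmic factors, for all $\sigma\ge C\sqrt\epsilon$.

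Several ingredients come from earlier work. Beck & Ben-Tal (2006) and Xia et al. (2018) treated total least squares as a family of trust region subproblems indexed by the norm of the solution. We avoid solving the members of such a family separately by using reduced bases, in the spirit of Maday et al. (2002). Our interval count follows the analysis of sandwich approximations (Rote, 1992), and the eigenvector correction is that of Moré & Sorensen (1983). The lower bound uses planted Gaussian matrices and conditioning on queries, as do Simchowitz et al. (2018) and Braverman et al. (2020), whose eigenvalue lower bounds have order $1/\sqrt\epsilon$.

## 2. Preliminaries

The learner has $m$ samples $(x_i,y_i,z_i,\gamma_i)$. Here $x_i\in\mathbb R^n$ is the $i$-th row of $X$, $y_i$ is the true label, $z_i$ is the label wanted by the provider, and $\gamma_i>0$ is its cost. Given a model $w$, provider $i$ reports
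$$x_i^*=\operatorname*{argmin}_{\hat x}\ (w^T\hat x-z_i)^2+\gamma_i\|\hat x-x_i\|^2=x_i+\frac{z_i-w^Tx_i}{\gamma_i+\|w\|^2}\,w .$$
The learner minimizes $\sum_i(w^Tx_i^*-y_i)^2$, that is,
$$F^*=\inf_w F(w),\qquad F(w)=\sum_{i=1}^m\left(\frac{\gamma_ix_i^Tw+\|w\|^2z_i}{\gamma_i+\|w\|^2}-y_i\right)^2. \tag{1}$$
We call $w$ *$\epsilon$ optimal* if $F(w)\le F^*+\epsilon$. Rescaling a sample does not change its denominator in (1), so it cannot equalize the costs.

### 2.1 SCLS Reformulation

**Lemma 2.1** (Theorem 3.4 in Wang et al., 2022). *Suppose that all $\gamma_i$ equal $\gamma$ and that the infimum in (1) is attained. Then*
$$F^*=\min_{\|v\|^2+\alpha^2=1}\big\|\tfrac{\sqrt\gamma}2Xv+\tfrac\alpha2z-(y-\tfrac z2)\big\|^2 .$$
*Some minimizer has $\alpha\ne1$, and for it $w=\sqrt\gamma\,v/(1-\alpha)$ is optimal in (1).*

### 2.2 Notation and Tools

Let $A=\mathrm{Diag}(\sqrt{\gamma_i})X$ and define
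$$N=\mathrm{nnz}(X)+m+n,\qquad \sigma=\min_{\|u\|=1}\|Au\|,\qquad \Theta=\frac{\gamma_{\max}-\gamma_{\min}}{\gamma_{\max}+\gamma_{\min}} .$$
An instance is *normalized* if $\|A\|,\|y\|,\|z\|\le1$, where matrix norms are spectral. This only fixes the unit of $\epsilon$, since scaling $(X,y,z)$ by $t$ scales $F$ by $t^2$.

We count operations in real arithmetic. The notation $\tilde O$ hides powers of $\log(n/(\epsilon\delta))$, where $\delta$ is the failure probability, and one factor $1+\log(\gamma_{\max}/\gamma_{\min})$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We use four known facts.

**(T1)** If $0\preceq H\preceq4I$, the randomized Lanczos method returns, with probability $1-\delta$, a unit vector $e$ with $e^THe\le\lambda_{\min}(H)+\epsilon$. It uses $O(\epsilon^{-1/2}\log(n/\delta))$ products (Kuczyński & Woźniakowski, 1992).

**(T2)** The conjugate gradient method solves a positive definite system with condition number $\kappa$ to relative error $\epsilon'$ using $O(\sqrt\kappa\log(\kappa/\epsilon'))$ products.

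**(T3)** For minimizing a quadratic on a sphere of positive radius, strong Lagrangian duality holds and the dual optimum is attained. An $\epsilon$ optimal point can be found in time polynomial in the problem size and $\log(1/\epsilon)$ (Ye, 1992; Conn et al., 2000, Chapter 7).

**(T4)** Let the matrix $G$ and the vectors $g,g'$ be independent and standard Gaussian, of sizes $p\times k$, $p$ and $k$. For continuous $\psi$ and real $t$,
$$\Pr\Big[\min_{\|x\|=1}\|Gx\|+\psi(x)<t\Big]\le2\Pr\Big[\min_{\|x\|=1}\|g\|+x^Tg'+\psi(x)\le t\Big]$$
(Gordon, 1988; Thrampoulidis et al., 2015).

## 3. Main Results

In this section, we show that the change of variables in Lemma 2.1 turns (1) into a least squares problem on the sphere whose weights depend on one coordinate. Fix any *reference cost* $\gamma>0$ and set
$$\theta_i=\frac{\gamma_i-\gamma}{\gamma_i+\gamma},\quad L=\tfrac12\mathrm{Diag}\Big(\sqrt{1-\theta_i^2}\Big)A,\quad c_i=\tfrac{1-\theta_i}2z_i+\theta_iy_i,\quad b_i=y_i-\tfrac{1-\theta_i}2z_i. \tag{2}$$
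With $D(\alpha)=\mathrm{Diag}\big(1/(1-\theta_i\alpha)\big)$, the *weighted SCLS problem* is
$$\min\ f(v,\alpha)=\|D(\alpha)(Lv+\alpha c-b)\|^2\quad\text{s.t.}\quad\|v\|^2+\alpha^2=1. \tag{3}$$

**Lemma 3.1.** *The map $w=\sqrt\gamma\,v/(1-\alpha)$ is a bijection from the feasible points of (3) other than the pole $(0,1)$ onto $\mathbb R^n$, and $F(w)=f(v,\alpha)$. The optimal value of (3) is $F^*$. The infimum in (1) is attained if and only if (3) has a minimizer other than the pole.*

*Proof.* Put $t=\|w\|^2=\gamma(1+\alpha)/(1-\alpha)$. The inverse map is $\alpha=(t-\gamma)/(t+\gamma)$, $v=2\sqrt\gamma\,w/(t+\gamma)$. Since $\gamma_i+t=(\gamma_i+\gamma)(1-\theta_i\alpha)/(1-\alpha)$, the $i$-th residual in (1) equals
$$\frac{\gamma_i\sqrt\gamma\,x_i^Tv+\gamma(1+\alpha)z_i}{(\gamma_i+\gamma)(1-\theta_i\alpha)}-y_i=\frac{(Lv)_i+\alpha c_i-b_i}{1-\theta_i\alpha}.$$
As $|\theta_i|<1$, the function $f$ is continuous on the sphere. The other claims follow because the pole is not an isolated point. ∎

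We can now state the main theorem. Part (a) is proved in Section 4 and part (b) in Section 5.

**Theorem 3.2.**

*(a) For every normalized instance and all $\epsilon,\delta\in(0,1/2)$, a randomized algorithm, with probability at least $1-\delta$, finds an $\epsilon$ optimal solution of (1) using*
$$\tilde O\left(\frac1{\sqrt\epsilon}+\frac{\sigma\sqrt\Theta}{\epsilon}\right)$$
*products with $X$ and $X^T$, and $\tilde O(N/\sqrt\epsilon+N\sigma\sqrt\Theta/\epsilon)$ operations in total. It does not need to know $\sigma$.*

*(b) There is an absolute constant $C$ with the following property. Let $0<\bar\Theta<1$ and $C\sqrt\epsilon\le\bar\sigma\le1$. Consider the normalized instances with two distinct costs, $\Theta\le\bar\Theta$, $\sigma\le\bar\sigma$ and $m,n\le\epsilon^{-C}$. Suppose a randomized algorithm knows the labels and costs, accesses $X$ through products with $X$ and $X^T$, and is $\epsilon$ optimal with probability at least $2/3$ on each such instance. Then its worst-case number of products is*
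$$\Omega\left(\frac1{\sqrt\epsilon}+\frac{\bar\sigma\sqrt{\bar\Theta}}{\epsilon}\right).$$

For equal costs, Lemma 3.1 and part (a) give the reformulation and running time of Wang et al. (2022). If $n>m$, then $\sigma=0$, and the same rate holds for arbitrary costs.

The reformulation also yields high accuracy solutions. Write
$$\phi(\alpha)=\min\{f(v,\alpha):\|v\|^2=1-\alpha^2\}.$$

**Proposition 3.3.** *For rational data, an $\epsilon$ optimal solution of (1) can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* Take $\gamma=1$, so that the data in (3) are rational. By (T3), for $|\alpha|<1$ we have $\phi(\alpha)\ge\nu$ if and only if, for some $\lambda$, the quadratic
$$v\mapsto f(v,\alpha)+\lambda(\|v\|^2+\alpha^2-1)-\nu$$
is nonnegative. Let $S(\alpha,\lambda)$ be its homogenized matrix multiplied by $\prod_i(1-\theta_i\alpha)^2$. Then $S\succeq0$ if and only if all coefficients of $\det(S+tI)$, as a polynomial in $t$, are nonnegative. These coefficients are polynomials in $(\alpha,\lambda)$ of polynomial degree and bit length, computable by interpolation.

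For a rational interval $J$, the statement "for all $\alpha\in J\cap(-1,1)$ there is $\lambda$ with $S\succeq0$" has two variables. It is therefore decidable in polynomial time (Renegar, 1992). Bisection on $\nu$ finds $\nu\in(F^*,F^*+\epsilon/3]$. Bisection on $J$ then locates some $\alpha$ with $\phi(\alpha)<\nu$.

The function $\phi$ is $\frac12$-Hölder with a constant of polynomial bit length. So after polynomially many halvings, $\phi\le F^*+2\epsilon/3$ on all of $J$. Choose $\alpha$ inside $J$ with $\alpha$ and $\sqrt{1-\alpha^2}$ rational, and apply (T3) and Lemma 3.1. ∎

## 4. Complexity and Algorithms

For fixed $\alpha$, problem (3) is an ordinary SCLS problem, and a grid of $\tilde O(1/\sqrt\epsilon)$ values of $\alpha$ is fine enough. Solving these problems separately would cost $\tilde O(N/\epsilon)$. We instead split the range of $\alpha$ into few cells, such that one subspace of polylogarithmic dimension serves every $\alpha$ in a cell. It suffices to reach error $O(\epsilon)$.

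### 4.1 Bands and Cells

A *band* is a reference cost $\gamma$ together with an interval $J$ for $\alpha$. We use the bands
$$(\gamma_{\min},[-1,0]),\qquad(\gamma_{\max},[0,1]),\qquad(3^k\gamma_{\min},[-\tfrac12,\tfrac12])\ \text{ for }0\le k\le\log_3\tfrac{\gamma_{\max}}{\gamma_{\min}}.$$
They cover $\|w\|^2\le\gamma_{\min}$, $\|w\|^2\ge\gamma_{\max}$ and $\gamma/3\le\|w\|^2\le3\gamma$, respectively, and hence all of $\mathbb R^n$. In every band, $|\theta_i|\le\Theta$ and $1-\theta_i\alpha\ge1/2$ on $J$.

Fix a band. Then $f(v,\alpha)=v^TH(\alpha)v+2g(\alpha)^Tv+f(0,\alpha)$, where
$$H(\alpha)=L^TD(\alpha)^2L,\qquad g(\alpha)=L^TD(\alpha)^2(\alpha c-b).$$
Let $\mu(\alpha)=\lambda_{\min}(H(\alpha))$, and let $J^+$ be the $\frac1{16}$-neighborhood of $J$. On $J^+$ we have $1-\theta_i\alpha\ge1/4$, and so
$$H\preceq4A^TA,\qquad\mu\le4\sigma^2,\qquad\pm H'\preceq8\Theta H,\qquad0\preceq H''\preceq96\Theta^2H. \tag{4}$$
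Let $\hat\mu(\alpha)$ be the Rayleigh quotient of the vector returned by (T1). Until Section 4.3 we assume that all calls succeed, so that $\mu\le\hat\mu\le\mu+\epsilon$.

Split $J$ into 256 equal cells. For a cell $[\alpha_0-r,\alpha_0+r]$, put $R=32r\le1/16$, $\hat\mu_0=\hat\mu(\alpha_0)$ and $\hat\mu_\pm=\hat\mu(\alpha_0\pm R)$. We *accept* the cell if
$$20\Theta^2R^2\hat\mu_0\le\epsilon\qquad\text{and}\qquad\hat\mu_0-\tfrac12(\hat\mu_++\hat\mu_-)\le2\epsilon. \tag{5}$$
Otherwise we halve it and test both halves.

**Lemma 4.1.** *At most $O(1+\sigma\sqrt{\Theta/\epsilon})$ cells are tested.*

*Proof.* Let $W=\Theta\sigma^2$. Suppose the unit vector $u$ is a smallest eigenvector of $H$ at some point of $J^+$. By (4) and Grönwall's inequality, $u^THu=O(\sigma^2)$ on all of $J^+$. Its first two derivatives are then $O(W)$. The function $\mu$ is the minimum of these functions. Hence, for a suitable constant $C_1$, the function $\tilde\mu(\alpha)=\mu(\alpha)-C_1W\alpha^2$ is concave and $O(W)$-Lipschitz.

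There are $O(1/R)$ cells with a given $R$. If one of them fails the first test, then $\hat\mu_0\le4\sigma^2+\epsilon$ and $20R^2\le1/2$ give $R^2W=\Omega(\epsilon)$. In that case $1/R=O(RW/\epsilon)$.

If a cell fails the second test, then
$$\tilde\mu(\alpha_0)-\tfrac12\big(\tilde\mu(\alpha_0+R)+\tilde\mu(\alpha_0-R)\big)>\epsilon .$$
So the slope of $\tilde\mu$ drops by more than $2\epsilon/R$ across $[\alpha_0-R,\alpha_0+R]$. Each point lies in at most 33 of these intervals, and the total drop is $O(W)$. Thus $O(RW/\epsilon)$ cells fail this test.

The number of rejected cells at level $R$ is therefore $O(\min\{1/R,RW/\epsilon\})$. Summing over dyadic $R$ gives $O(\sqrt{W/\epsilon})$. Each rejection creates two new cells. ∎

### 4.2 One Subspace for Each Cell

Fix an accepted cell, and let $e$ be the Lanczos vector at $\alpha_0$. Put $s=(\hat\mu_+-\hat\mu_-)/(2R)$ and
$$B=H(\alpha_0)-(\hat\mu_0-\epsilon)I,\qquad Q(\alpha,\lambda)=H(\alpha)-\big(\hat\mu_0-\epsilon+s(\alpha-\alpha_0)-\lambda\big)I .$$
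Then $B\succeq0$ and $e^TBe=\epsilon$. The next lemma shows that the three eigenvalue estimates in (5) control $Q$ on a complex neighborhood of the cell, even though $Q$ may be nearly singular.

**Lemma 4.2.** *Let $\lambda_0\ge2\epsilon$ and $P=B+\lambda_0I$. For complex $\alpha,\lambda$ with $|\alpha-\alpha_0|\le4r$ and $|\lambda-\lambda_0|\le\lambda_0/2$,*
$$\|P^{-1/2}Q(\alpha,\lambda)P^{-1/2}-I\|\le4/5 .$$

*Proof.* Write $H(\alpha_0+\zeta)=H_0+\zeta H_1+E(\zeta)$, with $H_0=H(\alpha_0)$ and $H_1=H'(\alpha_0)$. Let $|\zeta|\le R$ and $t_i=\theta_i\zeta/(1-\theta_i\alpha_0)$, so that $|t_i|\le2\Theta|\zeta|\le1/8$. Then $E(\zeta)=L^TD(\alpha_0)\Delta D(\alpha_0)L$, where $\Delta$ is diagonal and
$$|\Delta_{ii}|=|(1-t_i)^{-2}-1-2t_i|\le5|t_i|^2\le20\Theta^2|\zeta|^2 .$$
The first test in (5), together with $H_0\preceq B+\hat\mu_0I$, gives $20\Theta^2R^2H_0\preceq B+\epsilon I\preceq P$. Hence
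$$E(\pm R)\preceq B+\epsilon I,\qquad\|P^{-1/2}E(\zeta)P^{-1/2}\|\le|\zeta|^2/R^2 .$$
The second test gives
$$H(\alpha_0\pm R)\succeq(\hat\mu_\pm-\epsilon)I\succeq(\hat\mu_0-3\epsilon\pm sR)I .$$
Therefore, for both signs,
$$\mp R(H_1-sI)\preceq B+2\epsilon I+E(\pm R)\preceq2P .$$
Now take $\zeta=\alpha-\alpha_0$, so $|\zeta|\le R/8$. We have
$$Q-P=\zeta(H_1-sI)+E(\zeta)+(\lambda-\lambda_0)I .$$
After multiplication by $P^{-1/2}$ on both sides, the three terms have norms at most $1/4$, $1/64$ and $1/2$. ∎

It follows that $\bar v(\alpha,\lambda)=-Q(\alpha,\lambda)^{-1}g(\alpha)$ is holomorphic, with norm $O(1/\lambda_0)$, on this polydisc. At its real points, $Q$ is positive definite with condition number $O(1/\epsilon)$.

**Lemma 4.3.** *With $\tilde O(1/\sqrt\epsilon)$ products and $\tilde O(N/\sqrt\epsilon)$ operations, one can compute an orthonormal basis of a subspace $V$ of dimension $O(\log^3(1/\epsilon))$ such that, for every $\alpha$ in the cell,*
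$$\min\{f(v,\alpha):v\in V,\ \|v\|^2=1-\alpha^2\}\le\phi(\alpha)+O(\epsilon). \tag{6}$$

*Proof.* Let $C_2$ be a large constant. Cover $[2\epsilon,C_2/\epsilon]$ by $O(\log(1/\epsilon))$ intervals $[\frac78\lambda_0,\frac98\lambda_0]$ with $\lambda_0\ge2\epsilon$. On the product of the cell with each interval, take the $k\times k$ Chebyshev grid. Approximate $\bar v$ at all nodes by (T2), to error $\epsilon/(C_2k^2)$. Let $V$ be spanned by these vectors and $e$.

The radii in Lemma 4.2 are four times the half-widths of the rectangle. By Cauchy's estimates, the Taylor polynomial of $\bar v$ of degree $k-1$ in each variable has error $O(4^{-k}/\epsilon)$ on the rectangle. The Lebesgue constant of the grid is $O(\log^2k)$. So for some $k=O(\log(1/\epsilon))$, the interpolant of the computed vectors is within $\epsilon/2$ of $\bar v$. This interpolant takes its values in $V$. The stated costs follow from (T2).

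Fix $\alpha$ in the cell, and let $\varrho=\sqrt{1-\alpha^2}$. Since $f$ is $O(1)$-Lipschitz in $v$ on the unit ball, (6) is immediate when $\varrho\le\epsilon$. Let $\varrho>\epsilon$. For each $\lambda\ge2\epsilon$, on the sphere $\|v\|=\varrho$ the function $f(\cdot,\alpha)$ differs by a constant from the nonnegative function
$$(v-\bar v(\alpha,\lambda))^TQ(\alpha,\lambda)(v-\bar v(\alpha,\lambda)).$$

If $\|\bar v(\alpha,2\epsilon)\|>\varrho$, continuity and the bound $\|\bar v\|=O(1/\lambda)$ give some $\lambda\le C_2/\epsilon$ with $\|\bar v(\alpha,\lambda)\|=\varrho$. This vector is optimal.

Otherwise, choose $t\in[-1,1]$ with $\|\bar v(\alpha,2\epsilon)+te\|=\varrho$. By Lemma 4.2, the error of this point is at most $e^TQ(\alpha,2\epsilon)e\le\frac95\cdot3\epsilon$.

In both cases, an $O(\epsilon)$ optimal point lies within $\epsilon/2$ of $V$. Projecting it onto $V$ and rescaling to norm $\varrho$ moves it by at most $\epsilon$. ∎

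### 4.3 The Algorithm

> **Algorithm 1.** For each band:
> 1. Partition $J$ into accepted cells using (5).
> 2. For each accepted cell, compute the basis in Lemma 4.3 and multiply it by $L$.
> 3. Take a grid of $O(1/\sqrt\epsilon)$ points $\alpha=\cos\varphi$ in $J$, including the endpoints, with spacing at most $\sqrt\epsilon$ in $\varphi$. If $\varphi=0$ occurs, replace it by $\varphi=\epsilon$.
> 4. At each grid point, solve the reduced problem in (6) to error $\epsilon$.
>
> Return the model $w$ that Lemma 3.1 associates with the best point found.

*Proof of Theorem 3.2(a).* While the Lanczos calls succeed, Lemma 4.1 bounds their number by $\tilde O(1/\sqrt\epsilon)$. A union bound thus makes all of them succeed with probability $1-\delta$, at logarithmic extra cost.

Some band contains a minimizer $(u\sin\varphi^*,\cos\varphi^*)$ of (3), where $\|u\|=1$. On this band, the function $\varphi\mapsto f(u\sin\varphi,\cos\varphi)$ has first and second derivatives of size $O(1)$. Its minimizer $\varphi^*$ is an endpoint or a stationary point. Hence some grid point has $\phi(\alpha)\le F^*+O(\epsilon)$, and the replacement in Step 3 adds only $O(\epsilon)$. By Lemma 4.3, the best point found is $O(\epsilon)$ optimal. It is not the pole, so it corresponds to a model $w$ with the same value.

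Steps 1 and 2 take $\tilde O(1/\sqrt\epsilon)$ products and $\tilde O(N/\sqrt\epsilon)$ operations per tested cell. Step 4 needs no further products. Each reduced problem is formed in $\tilde O(m)$ operations and solved in $\tilde O(1)$ operations by (T3). Lemma 4.1 now gives the result. ∎

### 4.4 Time Complexity Comparisons

| Method | Costs | Operations |
|---|---|---|
| SCLS (Wang et al., 2022) | equal | $\tilde O(N/\sqrt\epsilon)$ |
| A separate SCLS solve at each grid point | arbitrary | $\tilde O(N/\epsilon)$ |
| Algorithm 1, when $\operatorname{rank}X<n$ | arbitrary | $\tilde O(N/\sqrt\epsilon)$ |
| Algorithm 1, in general | arbitrary | $\tilde O(N/\sqrt\epsilon+N\sigma\sqrt\Theta/\epsilon)$ |

Since $\sigma^2\le\|A\|_F^2/n$, the rate $\tilde O(N/\sqrt\epsilon)$ also holds for data of full column rank as soon as $n\ge\Theta\|A\|_F^2/\epsilon$.

## 5. A Matching Lower Bound

In this section, we prove Theorem 3.2(b). We build a game with $M$ candidate values of $\|w\|$, at one of which a better model may be hidden. Checking one candidate takes about $1/\sqrt\epsilon$ products, and we show that this work cannot be shared among the candidates.

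### 5.1 The Hard Instances

We use the reference cost $1$. The norm of a quadratic polynomial in $(v,\alpha)$ means the norm of its symmetric matrix in $(v,\alpha,1)$.

**Lemma 5.1.** *Let $0\le\theta\le1/2$, and let $q$ be a quadratic of norm at most $\beta$. There are $n+2$ samples of cost $(1+\theta)/(1-\theta)$, with $\|A\|,\|y\|,\|z\|=O(\sqrt\beta)$, whose contribution to $f$ on the sphere is $8\beta+q(v,\alpha)/(1-\theta\alpha)^2$.*

*Proof.* The quadratic
$$q_\theta=(1-\theta^2)\|v\|^2+(\alpha-\theta)^2+(1-\theta\alpha)^2$$
equals $2(1-\theta\alpha)^2$ on the sphere. Its matrix has eigenvalues in $[1/4,9/4]$. So the matrix of $q+4\beta q_\theta$ is positive semidefinite with norm at most $10\beta$, and we can write $q+4\beta q_\theta=\|Lv+\alpha c-b\|^2$. Inverting (2) gives
$$A=\frac{2L}{\sqrt{1-\theta^2}},\qquad y=\frac{b+c}{1+\theta},\qquad z=\frac{2(c-\theta b)}{1-\theta^2}.\qquad∎$$

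Choose a small constant $c_0$, then a large constant $C_0$, and finally the constant $C$ of the theorem. Set
$$\theta=\bar\Theta/2,\qquad\beta=c_0\bar\sigma^2,\qquad1/h=\lfloor1/(C_0\sqrt\epsilon)\rfloor,\qquad M=\max\{1,\lfloor\bar\sigma\sqrt\theta/h\rfloor\}.$$
Then $Mh\le1$ and $7\epsilon\le\beta$. Let $d$ be a sufficiently large fixed power of $\lceil1/\epsilon\rceil$.

Let $U=U_0\oplus\dots\oplus U_M$, where $U_0$ has dimension $d_0=d/h$ and each other $U_j$ has dimension $d_j=d$. Write $\Pi_j$ for the projector onto $U_j$ and $u_j=\Pi_ju$. The variable of the game is
$$v=(u,u',\xi_+,\xi_-,\xi_0)\in U\times U_0\times\mathbb R^3 .$$
Put $\eta=\alpha-\theta\alpha^2/2$, $\rho=\sqrt{1+\eta^2}$ and $\eta_j=j/(5M)$. Let
$$\ell_\pm=3\pm\eta,\qquad\tau_\pm=2\pm\tfrac32\eta,\qquad\ell_0=\eta,\qquad\tau_0=\alpha,$$
and define
$$\Phi=3+\tfrac34\eta^2-\eta\alpha^2+\sum_{i\in\{+,-,0\}}(\ell_i\xi_i^2-2\tau_i\xi_i)+\|u'\|^2-\|u_0\|^2+2\eta u_0^Tu'-\sum_{j=1}^M\frac{1+\eta_j\eta}{\sqrt{1+\eta_j^2}}\|u_j\|^2 .$$

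We first write $\Phi$ as a sum of nonnegative terms. Each $\ell_i+\rho$ is positive. Since $\ell_\pm^2-\rho^2=4\tau_\pm$, the numbers $\bar\xi_i=\tau_i/(\ell_i+\rho)$ are
$$\bar\xi_\pm=(3\pm\eta-\rho)/4,\qquad\bar\xi_0=\alpha(\rho-\eta).$$
Hence $\sum_i\tau_i\bar\xi_i=3+\frac34\eta^2-\eta\alpha^2-\rho(1-\alpha^2)$. On the sphere, adding $\rho(\|v\|^2+\alpha^2-1)=0$ and completing squares gives
$$\Phi=\sum_i(\ell_i+\rho)(\xi_i-\bar\xi_i)^2+(\rho+1)\Big\|u'+\frac{\eta u_0}{\rho+1}\Big\|^2+\sum_{j=1}^M\omega_j\|u_j\|^2, \tag{7}$$
where $\omega_j=\rho-(1+\eta_j\eta)/\sqrt{1+\eta_j^2}$. This is the gap between $\sqrt{1+\eta^2}$ and its tangent at $\eta_j$. So $\omega_j=0$ at $\eta=\eta_j$, and $\omega_j\ge(\eta-\eta_j)^2/9$ because $|\eta|\le5/4$.

Next we realize $\Phi$ with two costs. As $\eta$ is quadratic in $\alpha$, we have $\Phi=q_0+\eta q_1$ for quadratics $q_0,q_1$ of norm $O(1)$. The identity $(1-\theta\alpha)^2=1-2\theta\eta$ gives
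$$\frac{2\theta\Phi}{(1-\theta\alpha)^2}=\frac{2\theta q_0+q_1}{(1-\theta\alpha)^2}-q_1 .$$
Apply Lemma 5.1 to $\beta(2\theta q_0+q_1)$ with parameter $\theta$, and to $-\beta q_1-7\epsilon\|u\|^2$ with parameter $0$. The two costs have spread $\theta$. For small $c_0$, these samples together satisfy $\|A\|,\|y\|,\|z\|\le\bar\sigma/2$.

Finally, let $p=d_0+2d$ and let $G:U\to\mathbb R^p$ be a matrix. Add $p$ samples with cost $1$, zero labels, and feature matrix
$$X_G=\frac1{8\sqrt{d_0}}\,G\Big(\Pi_0+\sqrt h\sum_{j\ge1}\Pi_j\Big)$$
acting on $u$. On the sphere,
$$f=F_0+\tfrac14\|X_Gu\|^2-7\epsilon\|u\|^2+\frac{2\theta\beta\,\Phi}{(1-\theta\alpha)^2}. \tag{8}$$
The constant $F_0$, the labels and the costs do not depend on $G$. A product with $X$ or $X^T$ requires one product with $G$ or $G^T$.

We compare two distributions. Under $\mathbb P_0$, the matrix $G$ is standard Gaussian. Under $\mathbb P_1$, we draw $k$ uniformly from $\{1,\dots,M\}$ and $s\sim N(0,(\Pi_0+\Pi_k)/(d_0+d))$. The rows of $G$ are then independent $N(0,(I+ss^T/\epsilon)^{-1})$.

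### 5.2 Separation and Indistinguishability

**Lemma 5.2.** *With $\mathbb P_0$-probability at least $0.99$, we have $F^*\ge F_0$. With $\mathbb P_1$-probability at least $0.99$, the instance belongs to the class in Theorem 3.2(b) and $F^*\le F_0-2\epsilon$.*

*Proof.* Under $\mathbb P_0$, apply (T4) with $\psi(x)=\sum_j\sqrt{d_j}\|x_j\|$. By Cauchy–Schwarz, the minimum on its right-hand side is at least
$$\|g\|-\Big(\sum_j\big(\|g_j'\|-\sqrt{d_j}\big)^2\Big)^{1/2}.$$
Each squared deviation here has mean at most $2$, and so does $(\|g\|-\sqrt p)^2$. By Markov's inequality, with probability at least $0.99$,
$$\|Gx\|\ge\big(\sqrt p-O(\sqrt M)\big)\|x\|-\sum_j\sqrt{d_j}\|x_j\|\qquad\text{for all }x\in U. \tag{9}$$

Take a feasible point. Let $\eta_k$ be the $\eta_j$ nearest to $\eta$, and put $\Sigma=\sum_{j\ne0,k}\|u_j\|$. Let $x=u_0+\sqrt h\sum_{j\ge1}u_j$. Cauchy–Schwarz gives
$$\sqrt{1+2h}\,\|x\|\ge\sqrt{1+h/2}\,\|u_0\|+\sqrt{3/2}\,h\|u_k\|\ge(1+\tfrac h5)\|u_0\|+\tfrac65h\|u_k\| .$$
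Dividing (9) by $\sqrt{d_0}$ and using that $d$ is large, we obtain
$$8\|X_Gu\|\ge\tfrac h5(\|u_0\|+\|u_k\|)-h\Sigma-\tfrac h{10}\|u\|\ge\tfrac h{10}\|u\|-\tfrac65h\Sigma .$$
Thus $h^2\|u\|^2=O(\|X_Gu\|^2+h^2\Sigma^2)$.

We have $|\eta-\eta_j|\ge|j-k|/(10M)$. If $M\ge2$, then also $\theta\bar\sigma^2/M^2\ge h^2$. By (7) and Cauchy–Schwarz, the last term of (8) is then
$$\Omega\Big(c_0h^2\sum_{j\ge1}(j-k)^2\|u_j\|^2\Big)=\Omega(c_0h^2\Sigma^2).$$
This bound also holds for $M=1$, where $\Sigma=0$. Hence $f-F_0\ge(\Omega(c_0h^2)-7\epsilon)\|u\|^2\ge0$ for large $C_0$.

Under $\mathbb P_1$, the matrix $G$ is a standard Gaussian matrix times a contraction, with $p\le3d_0$ and $\dim U\le2d_0$. Moreover, given $s$, the ratio $\|Gs\|^2/\|s\|^2$ is distributed as $\chi_p^2/(1+\|s\|^2/\epsilon)$. So with probability at least $0.99$,
$$\|G\|\le4\sqrt{d_0},\qquad\|Gs\|^2\le4p\epsilon\|s\|^2 .$$
Then $\|X_G\|\le1/2$, and the unit vector $\bar u$ along $s_0+s_k/\sqrt h$ has $\|X_G\bar u\|^2\le\epsilon$. The instance is therefore normalized, with $\sigma^2\le\epsilon+\bar\sigma^2/4\le\bar\sigma^2$. Its dimensions are $O(d/h)$.

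Choose $\alpha\in[0,1/4]$ with $\eta=\eta_k$. Set $\xi=\bar\xi$, $u=t\bar u$ and $u'=-\eta u_0/(\rho+1)$. Here $\alpha^2+\|\bar\xi\|^2\le0.63$ and $\|u'\|\le\|u\|/10$, so the point is feasible for some $t$ with $t^2\ge1/3$. By (7) it has $\Phi=0$. Then (8) gives $f\le F_0-2\epsilon$. ∎

**Lemma 5.3.** *Every randomized test that makes $T\le M/(400h)$ adaptive products with $G$ and $G^T$ satisfies*
$$\mathbb P_1(\mathrm{accept})\ge0.96\,\big(\mathbb P_0(\mathrm{accept})-0.01\big).$$

The proof is given in Appendix A.

*Proof of Theorem 3.2(b).* Suppose the algorithm uses fewer than $\lfloor M/(400h)\rfloor$ products. Run it with this budget, evaluate $F(w)$ at its output with one more product, and accept if $F(w)\ge F_0$. If it gives no output, accept.

By Lemma 5.2, $\mathbb P_0(\mathrm{accept})\ge0.99$ and $\mathbb P_1(\mathrm{accept})\le1-0.99\cdot\frac23$. This contradicts Lemma 5.3. Finally, $M/h=\Omega(1/\sqrt\epsilon+\bar\sigma\sqrt{\bar\Theta}/\epsilon)$. ∎

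## 6. Conclusion

The SCLS approach extends to games in which every provider has its own manipulation cost, whether or not an optimal model exists. The rate $\tilde O(N/\sqrt\epsilon)$ is preserved whenever $\Theta\sigma^2=O(\epsilon)$, which includes all datasets with more features than samples. Outside this range, $\sigma\sqrt\Theta/\epsilon$ matrix-vector products are necessary and sufficient, up to logarithmic factors. Our analysis is in exact arithmetic with unoptimized constants, and we leave a numerical study to future work.

## Appendix A. Deferred Proof for Lemma 5.3

Symbols introduced here are local to this appendix. Condition on the random seed of the test. It suffices to show that the likelihood ratio of a transcript containing all answers is at least $0.96$ with $\mathbb P_0$-probability at least $0.99$.

Put $K=1/\epsilon$, so that $T,M,1/h\le K$, and let $\bar d=d_0+d$. We write $\approx$ when two quantities differ in norm by at most $K^{O(1)}/\sqrt d$. Only finitely many exponents occur, and none depends on $d$. Our choice of $d$ therefore makes all these errors as small as required.

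**Step 1: the transcript.** We construct orthonormal vectors $o_t\in\mathbb R^p$ and mutually orthogonal vectors $q_t\in U$, each of norm one or zero.

- If query $t$ asks for $Gx$, let $q_t$ be the normalized part of $x$ orthogonal to the earlier $q_i$. Let $o_t$ be the normalized part of $Gq_t$ orthogonal to the earlier $o_i$.
- If it asks for $G^Tx$, let $q_t=0$. Let $o_t$ be the normalized part of $x$ orthogonal to the earlier $o_i$.

In both cases we reveal $o_t$ and $r_t=G^To_t$. This determines the answer, since $Gq_t=\sum_{i\le t}o_i\,r_i^Tq_t$. A query whose orthogonal part vanishes can be answered from the past, so we may assume that there are exactly $T$ other queries.

Let $Q_t=[q_1,\dots,q_t]$ and $Q=Q_T$. In suitable orthonormal bases, each step exposes at most one column, and then one row, of the unexplored block of $G$. By rotation invariance and induction, under $\mathbb P_0$ the conditional law of $G$ after $t$ steps is that of
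$$\sum_{i\le t}o_ir_i^T+\Big(I-\sum_{i\le t}o_io_i^T\Big)\tilde G\,(I-Q_tQ_t^T), \tag{10}$$
where $\tilde G$ is standard Gaussian. Moreover,
$$r_t=\chi_tq_t+(I-Q_tQ_t^T)g_t . \tag{11}$$
Here $\chi_t^2$ is chi-squared with $p-t+1$ degrees of freedom. The vector $g_t$ is standard Gaussian in $U$, independent of the past and of $q_t$. Its component in the range of $Q_t$ is supplied by auxiliary randomness.

Let $\Gamma=[g_1,\dots,g_T]$. By Chebyshev's inequality and a union bound over $K^{O(1)}$ scalars, with probability at least $0.99$ we have, for all $t$ and $j$,
$$\chi_t/\sqrt p\approx1,\qquad Q_t^T\Pi_jg_t/\sqrt{d_j}\approx0,\qquad\Gamma^T\Pi_j\Gamma/d_j\approx I . \tag{12}$$
We fix an outcome satisfying (12).

**Step 2: most blocks are hardly explored.** Let $Z_j=Q^T\Pi_j\Gamma/\sqrt{d_j}$. By the second relation in (12), $Z_j$ is $\approx$ its strictly lower triangular part. By the third, the block diagonal matrix $\sum_j\Pi_j\Gamma\Gamma^T\Pi_j/d_j$ has norm $\approx1$. This norm bounds that of $\sum_jZ_jZ_j^T$.

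Let $W_j$ be the strictly lower triangular part of
$$\frac K{1+K}\cdot\frac{\sqrt{pd_0}}{\bar d}\,Z_j .$$
We have $pd_0\le\bar d^2$, and the factor $K/(1+K)$ absorbs the errors. Hence
$$\sum_{j=0}^MW_jW_j^T\preceq I .$$
The matrix $R=(I+W_0)^{-1}=\sum_{i<T}(-W_0)^i$ has unit diagonal and norm at most $T$. Since $RW_0=I-R$,
$$\sum_{j=1}^M\|RW_j\|_F^2\le\operatorname{tr}\big(R(I-W_0W_0^T)R^T\big)=\operatorname{tr}(R+R^T-I)=T .$$
Call $k\ge1$ *good* if $h\|RW_k\|_F^2\le1/4$. At most $4hT\le M/100$ indices are not good. For a good $k$, the matrix
$$S=I+W_0+\sqrt hW_k=R^{-1}(I+\sqrt hRW_k)$$
is unit lower triangular, and so
$$\det S=1,\qquad\|S^{-1}\|\le2T. \tag{13}$$

**Step 3: the likelihood ratio.** Given $s$, the likelihood ratio of the whole matrix $G$ is $(1+K\|s\|^2)^{p/2}\exp(-K\|Gs\|^2/2)$. By (10), conditionally on the transcript, $\|Gs\|^2$ is distributed as
$$\sum_t(r_t^Ts)^2+(\|s\|^2-\|Q^Ts\|^2)\,Y,$$
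where $Y$ is chi-squared with $p-T$ degrees of freedom. Taking the conditional expectation gives the likelihood ratio of the transcript for this $s$:
$$\Lambda_s=(1+K\|s\|^2)^{T/2}\exp\Big(-\frac K2\sum_t(r_t^Ts)^2\Big)\Big(1-\frac{K\|Q^Ts\|^2}{1+K\|s\|^2}\Big)^{-(p-T)/2}. \tag{14}$$

Fix a good $k$. Let $V$ be the orthonormal polar factor of $(\Pi_0+\Pi_k)\Gamma$. By (12), $V\approx(\Pi_0+\Pi_k)\Gamma/\sqrt{\bar d}$. Under the prior distribution of $s$, write
$$\sqrt{\bar d}\,s=Vb+x .$$
Here $b\sim N(0,I_T)$, and $x$ is an independent standard Gaussian vector in the part of $U_0\oplus U_k$ orthogonal to the range of $V$. With probability at least $0.99$, we have $\|x\|^2/\bar d\approx1$ and $\|Q^Tx\|\le K$. Fix such an $x$, and put
$$a=\sqrt p\,Q^Ts,\qquad a_0=\frac K{1+K}\sqrt{p/\bar d}\;Q^Tx .$$
Then $\|a_0\|\le2K$. Uniformly over $\|b\|\le K^3$, we have $\|a\|\le K^{O(1)}$ and
$$\|s\|^2\approx1,\qquad\Gamma^Ts\approx b,\qquad b+\tfrac K{1+K}a\approx Sb+a_0 .$$
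The second relation uses $\Gamma^Tx=0$. The third uses $\sqrt{p/\bar d}\,Q^TV\approx\frac{\sqrt{pd_0}}{\bar d}(Z_0+\sqrt hZ_k)$.

By (11),
$$r_t^Ts=\chi_tq_t^Ts+g_t^Ts-(Q_t^Tg_t)^TQ_t^Ts .$$
The last term has size at most $\|Q_t^Tg_t\|\,\|a\|/\sqrt p\approx0$, by (12). Hence the vector $(r_t^Ts)_t$ is $\approx a+b$. Substituting into (14) and completing the square,
$$\begin{aligned}\log\Lambda_s-\tfrac12\|b\|^2&\approx\tfrac T2\log(1+K)-\tfrac K2\|a+b\|^2+\tfrac K{2(1+K)}\|a\|^2-\tfrac12\|b\|^2\\&=\tfrac T2\log(1+K)-\tfrac{1+K}2\big\|b+\tfrac K{1+K}a\big\|^2\\&\approx\tfrac T2\log(1+K)-\tfrac{1+K}2\|Sb+a_0\|^2 .\end{aligned}$$
Recall that $\det S=1$. So on the ball $\|b\|\le K^3$, the product of $\Lambda_s$ and the density of $b$ is at least $0.99$ times the density of
$$S^{-1}\big(g/\sqrt{1+K}-a_0\big),\qquad g\sim N(0,I_T).$$
By (13), this vector has norm at most $6TK\le K^3$ with probability at least $0.99$.

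Integrating over $b$ and $x$ gives $\mathbb E[\Lambda_s\mid k]\ge0.99^3$ for every good $k$. At least $99\%$ of the indices are good, so the likelihood ratio of the transcript is at least $0.99^4>0.96$ whenever (12) holds. ∎
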